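\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,tabularx,float,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\AR}{A^{[R]}}
\newcommand{\BR}{B^{[R]}}
\newcommand{\Etr}{\mathcal E_{\mathrm{tr}}}
\newcommand{\Ewin}{\mathcal E_{\mathrm{win}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
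\DeclareMathOperator{\spn}{span}

\title{Sharp Window Thresholds for\\ Geometric and Spectral Alignment Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large a dominant singular window must be before it can
certify the transport across two adjacent layers. A certificate may read both
spectra, both rank-$R$ truncations, and the norm of the product. These are the
inputs of the Geometric and Spectral Alignment (GSA) certificate of Liu et al.

The main result is an exact finite-width threshold. For normalized power-law
layers of width $d$, exponent $\alpha$ and interface amplification $\lambda\ge1$,
put $N=(\sigma_1/\lambda)^{1/\alpha}$, and let $1\le r\le R\le(d-2)/3$. If
$(r+1)(R+1)\le N$, every interface has a twin with identical data whose transport
is approximated no better by any rank-$r$ matrix than by zero, in operator norm.
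If $(r+1)(R+1)>N$, an explicit interface admits a nontrivial certificate.

For $\alpha>1/2$ and bounded $\lambda$, the smallest informative window therefore
has order $d^{1/(4\alpha)}$, and randomly oriented layers need order
$d^{1/(2\alpha)}$. Effective-rank windows stay bounded, so no sharper analysis can
make them informative at large width. We also construct twins with entirely
different channel incidence, and we give a computable certificate that attains
both window orders. The existing GSA test needs $R>0.96\,d$ whenever $\alpha\le1$.
\end{abstract}

\tableofcontents

\section{Introduction}
Geometric and Spectral Alignment describes adjacent layers through their dominant
singular directions. Liu et al.\ first bound the drift of power-law spectra under
an interface budget \cite{gsa1}. They then show that the dominant window and the
full interface have the same channel incidence when a truncation error is smaller
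than a certificate radius \cite[Theorems~7.2 and~7.6]{gsa2}. The present paper asks
how small the window can be in any theorem with the same inputs. The question
lies between the multiplicative Horn problem, which prescribes the spectra of two
factors and leaves their singular vectors free \cite{klyachko,bcdl}, and
norm-constrained matrix completion \cite{parrott,dkw}. Here the spectra, the
leading singular vectors and the product norm are prescribed together, and we know
of no earlier lower bound in this setting. Error estimates for truncated products
with random singular frames \cite{kar}, and optimal query bounds for certification
by matrix--vector products \cite{liuqu}, use distributional assumptions or further
access to the matrices.

Write $A=W_{k+1}$ and $B=W_k$ for two adjacent layers, and let $\beta=\|AB\|_2$. An
exact twin of this interface is a second pair with the same singular values, the
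same rank-$R$ truncations and the same product norm. Whatever is deduced from these
data must hold for all exact twins. A lower bound therefore requires rearranging
the discarded singular vectors without increasing the product norm at all, however
much of that norm the window has already used.

For power-law layers the outcome depends on one number $N$, the index at which the
singular values fall to the interface amplification $\lambda$. The dichotomy
established below is
\[
\begin{aligned}
(r+1)(R+1)\le N&\ \Longrightarrow\
\text{no interface has a certifiable rank-$r$ model},\\
(r+1)(R+1)>N&\ \Longrightarrow\
\text{some interface has a certifiable rank-$r$ model}.
\end{aligned}
\]
A model counts as certifiable if its operator-norm error is guaranteed to be
smaller than $\beta$, the error of the zero matrix. The core-plus-overlap model of
GSA has rank at most its number of active columns, so the dichotomy applies to it.
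Simpler channel structure needs a larger window.

The spectral hypotheses of GSA force $\lambda<e^{1/8}$, and this makes $N$ grow
polynomially with the width. For example, let $d=4096$, $\alpha=1$ and $\lambda=1$.
Then $N\approx49.9$. The window that retains $90\%$ of the energy of each layer has
$R=6$, so $(R+1)^2\le N$ and it is uninformative for every choice of singular
vectors. The window $R=7$ is informative for a suitable choice. The test of
\cite{gsa2} cannot pass until $R>3900$.

Table~\ref{tab:map} collects the resulting window sizes. The main constructions,
Theorems~\ref{thm:saturation}, \ref{thm:planting} and~\ref{thm:certificate}, hold
for general spectra.

\begin{table}[H]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{XXl}
\toprule
\textbf{Certificate and interface} & \textbf{Window size} & \textbf{Location}\\
\midrule
Test of \cite{gsa2}, any interface &
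Needs $R>0.96\,d$ if $\alpha\le1$, and $R\gtrsim d^{1/(2\alpha-1)}$ if $\alpha>1$ &
Proposition~\ref{prop:range}\\
Any certificate, any interface &
Needs $R+1>\sqrt N\asymp d^{1/(4\alpha)}$ & Theorem~\ref{thm:threshold}(T1)\\
Best certificate, best interface &
$R+1>\sqrt N$ suffices & Theorem~\ref{thm:threshold}(T3)\\
Any certificate, random interface &
Needs $R\gtrsim N\asymp d^{1/(2\alpha)}$ & Corollary~\ref{cor:haar}\\
New certificate, any interface &
$R\gtrsim N$ suffices & Theorem~\ref{thm:certificate}\\
\bottomrule
\end{tabularx}
\caption{Windows at which the truncated transport can be certified, for
$\alpha>1/2$ and bounded $\lambda$. The last two rows refer to a fixed relative
error below one.}
\label{tab:map}
\end{table}

\section{Interface data and finite-dimensional notation}

\subsection{Windows, twins, and the critical index}
We write $|w|$ for the Euclidean norm, $H[w]=w^\top Hw$ for a quadratic form,
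$\preceq$ for the Loewner order, and $\Pi_{\mathcal X}$ for the orthogonal
projector onto $\mathcal X$. The min--max principle, Weyl's inequalities and Cauchy
interlacing are used in their standard forms \cite{hj}.

\begin{definition}[Interface and truncated transport]
An \emph{interface} is a pair of invertible real $d\times d$ matrices $A,B$, with
singular values $a_1\ge\dots\ge a_d$ and $b_1\ge\dots\ge b_d$. A \emph{window} is an
integer $R\ge1$ with $a_R>a_{R+1}$ and $b_R>b_{R+1}$. Let $\AR,\BR$ be the rank-$R$
SVD truncations, and set
\[
T=AB,\qquad T_R=\AR\BR,\qquad \beta=\|T\|_2,\qquad \lambda=\beta/\sqrt{a_1b_1},
\]
\[
\cU=\ran\BR,\qquad \cV=\ran(\AR)^\top,\qquad
P_R=(\AR)^\top\AR,\qquad G_R=\BR(\BR)^\top .
\]
Except in Proposition~\ref{prop:range}, we assume $2R+2\le d$.
\end{definition}

The matrices $T$ and $T_R$ are the physical transports of
\cite[Definition~4.14]{gsa2}. The source-mode transports there differ by an
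orthogonal right factor and have the same singular values. Since $T_R$ is obtained
from $T$ by orthogonal projections on both sides, $\|T_R\|_2\le\beta$ and
$\|T_R\|_F\le\|T\|_F$. For invertible $A',B'$ we repeatedly use
\begin{equation}\label{eq:loewner}
\|A'B'\|_2\le\beta
\iff B'B'^\top\preceq\beta^2(A'^\top A')^{-1}
\iff A'^\top A'\preceq\beta^2(B'B'^\top)^{-1}.
\end{equation}

\begin{definition}[Window data and twins]
The \emph{window data} are $\bigl((a_i),(b_i),\AR,\BR,\beta\bigr)$. A \emph{twin} is
a pair $(A',B')$ with the same singular values and rank-$R$ truncations as $(A,B)$,
and with $\|A'B'\|_2\le\beta$. It is \emph{exact} if $\|A'B'\|_2=\beta$, and
\emph{one-sided} if $A'=A$.
\end{definition}

A conclusion drawn from the window data holds for every exact twin. If it uses
$\beta$ only as an upper bound, it holds for every twin.

\begin{definition}[Power-law interface and critical index]
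Let $\alpha>0$, $C=(d/\sum_{i\le d}i^{-2\alpha})^{1/2}$ and $\sigma_i=Ci^{-\alpha}$,
so that $\sum_i\sigma_i^2=d$. A \emph{power-law interface} has $a_i=b_i=\sigma_i$.
Its \emph{critical index} is $N=(C/\lambda)^{1/\alpha}$.
\end{definition}

For such an interface $\beta=\lambda C$, and hence
\begin{equation}\label{eq:products}
\sigma_i\sigma_j=\beta\Bigl(\frac{N}{ij}\Bigr)^{\alpha}.
\end{equation}
From $\sigma_1\sigma_d\le\beta\le\sigma_1^2$ we get $1\le N\le d$. Since
$\sigma_d<1$, the GSA hypothesis $\lambda\ge1$ gives $N<d$. For fixed $\alpha>1/2$
and fixed $\lambda$, one has $N\sim(d/(\lambda^2\zeta(2\alpha)))^{1/(2\alpha)}=o(d)$.

\begin{definition}[Active supports and contrast]
A \emph{row group} is a set $\cR$ of output channels. Its \emph{active support of
size $s$} in a matrix $X$ consists of the $s$ columns $c$ with the largest norms
$|X[\cR,c]|$, with ties broken lexicographically. For a nonempty proper column set
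$\cC$, the \emph{contrast} is
\[
\chi(X;\cR,\cC)=\frac{\max_{c\notin\cC}|X[\cR,c]|}{\min_{c\in\cC}|X[\cR,c]|},
\]
with value $\infty$ if the denominator vanishes. The \emph{gap} $\Gamma$ is the
squared denominator minus the squared numerator.
\end{definition}

Thus $\cC$ is an active support with positive gap exactly when $\chi<1$. The
incidence graph, hubs and core/overlap/noise masks of GSA are functions of
disjoint row groups and their active supports.

\subsection{Range of the existing certificate}
Let $E_{>R}(W)=\|W-W^{[R]}\|_F^2$. The hypotheses of \cite[Theorem~7.6]{gsa2} imply
the two inequalities
\begin{gather}
\frac{4(\log d)\log\lambda}{m_d(I)}<\mathfrak m_\varepsilon,\label{eq:gsa1}\\
\Etr:=a_1E_{>R}(B)^{1/2}+b_1E_{>R}(A)^{1/2}
<\sqrt{\|T_R\|_F^2+\Gamma/2}-\|T_R\|_F .\label{eq:gsa2}
\end{gather}
Here $\Gamma$ is the gap, in the truncated transport, of any group whose support is
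not the set of all columns. The constant $m_d(I)>0$ is a weighted mean of
$\log1,\dots,\log d$. The rank margin $\mathfrak m_\varepsilon$ is the smaller of
two numbers whose sum is at most one.

\begin{proposition}[Necessary window for the GSA test]\label{prop:range}
If \eqref{eq:gsa1} and \eqref{eq:gsa2} hold, then $\lambda<e^{1/8}$ and
$\sqrt{E_{>R}(A)E_{>R}(B)}<1/49$. For a power-law interface this forces
$R>0.96\,d$ if $\alpha\le1$, and $R\ge c_\alpha d^{1/(2\alpha-1)}$ with
$c_\alpha>0$ if $\alpha>1$.
\end{proposition}

\begin{proof}
Since $m_d(I)\le\log d$ and $\mathfrak m_\varepsilon\le1/2$, \eqref{eq:gsa1} gives
$\log\lambda<1/8$. The gap is at most a squared column norm, so
$\Gamma\le\beta\|T_R\|_F$. The right side of \eqref{eq:gsa2} is therefore at most
$\Gamma/(4\|T_R\|_F)\le\lambda\sqrt{a_1b_1}/4$. The left side is at least
$2\sqrt{a_1b_1}\,(E_{>R}(A)E_{>R}(B))^{1/4}$. Hence
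$\sqrt{E_{>R}(A)E_{>R}(B)}<\lambda^2/64<1/49$.

If $\alpha\le1$, then $\sigma_d^{-2}=d^{-1}\sum_i(d/i)^{2\alpha}\le\zeta(2)d$. The
tail energy is at least $(d-R)\sigma_d^2$, so $d-R<\zeta(2)d/49<0.04\,d$. If
$\alpha>1$, either $R>d/2$ or the tail energy is at least
$R\sigma_{2R}^2\ge dR^{1-2\alpha}/(4^\alpha\zeta(2\alpha))$. Both cases give the
stated bound.
\end{proof}

This concerns one particular estimate. The next three sections give limits that
apply to all estimates.

\section{Tail rotations under an exact interface budget}

The first lemma treats the case without a window. Its inequalities are the
classical ones for singular values of a product, and we include the construction
for later use.

\begin{lemma}[Pairing of singular values]\label{lem:pairing}
Let $p_1\ge\dots\ge p_D>0$ and $q_1\ge\dots\ge q_D>0$, and put
$f=\max_ip_iq_{D+1-i}$.
\begin{enumerate}[label=(P\arabic*)]
\item Every orthogonal $Q$ satisfies $\|\diag(p)Q\diag(q)\|_2\ge f$.
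\item Let $\beta\ge f$ and $2m\le D$. For some orthogonal $Q$, the singular values
of $\diag(p)Q\diag(q)$ are the numbers $\min\{\beta,p_iq_{m+1-i}\}$, $1\le i\le m$,
together with $D-m$ numbers that are at most $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (P1), the spaces $\spn(e_1,\dots,e_i)$ and $Q\spn(e_1,\dots,e_{D+1-i})$ share
a unit vector $w$. Then $w=Q\diag(q)z$ with $|z|\le1/q_{D+1-i}$, and
$|\diag(p)w|\ge p_i$.

For (P2), let $i\le m$ and $j=m+1-i$. Place a rotation through an angle $\theta$ in
rows $i,D+1-j$ and columns $j,D+1-i$ of $Q$. These blocks are disjoint because
$2m\le D$. At $\theta=0$ the corresponding block of the product has norm $p_iq_j$.
At $\theta=\pi/2$ its norm is
$\max\{p_iq_{D+1-i},p_{D+1-j}q_j\}\le\min\{\beta,p_iq_j\}$. By continuity, some
angle gives norm $\min\{\beta,p_iq_j\}$. The smaller singular value of the block is
at most the norm of its second column, which is at most $p_iq_{D+1-i}\le f$.
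Complete $Q$ by setting $Q_{i,D+1-i}=1$ for $m<i\le D-m$.
\end{proof}

With a window, only part of the budget is left for the tail. We describe this part
by a Schur complement, the shorted operator of Krein and Anderson \cite{anderson}.
Interlacing alone would lose $R$ leading singular values of $A$ in this reduction.
The main point of the next proof is that the budget prevents this loss.

\begin{theorem}[Saturation by a tail rotation]\label{thm:saturation}
Let $(A,B)$ be any interface, and let $1\le m\le(d-R)/2$.
\begin{enumerate}[label=(S\arabic*)]
\item If $a_ib_{R+m+1-i}\ge\beta$ for $1\le i\le m$, there is an exact one-sided
twin with
\[
\sigma_1(AB')=\dots=\sigma_m(AB')=\beta .
\]
\item Without this hypothesis, there is a one-sided twin with
\[
\sigma_m(AB')\ge\min\{\beta,\ a_{2m-1}b_{R+m}/\sqrt2\}.
\]
\end{enumerate}
In both cases $B'=OB$ for an orthogonal matrix $O$ that fixes $\cU$ pointwise.
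\end{theorem}

\begin{proof}
\textbf{The remaining budget.}
Put $S=\beta^2(A^\top A)^{-1}$, $\Psi=S-G_R$ and $G_>=BB^\top-G_R$. The matrix
$G_>$ has range $\cU^\perp$, and $\Psi\succeq G_>\succeq0$ by \eqref{eq:loewner}.
For $v\in\cU^\perp$ define
\[
Z[v]=\min_{u\in\cU}\Psi[u+v].
\]
Because $\Psi\succeq0$, the minimum is attained at $u=Lv$, where
$L=-\Psi_{11}^+\Psi_{12}$ in blocks relative to $\cU\oplus\cU^\perp$. So $Z$ is a
quadratic form on $\cU^\perp$, and $Z\succeq G_>\succ0$ there. Let $D=d-R$, let
$p_1\ge\dots\ge p_D$ be the eigenvalues of $\beta Z^{-1/2}$, and let $q_j=b_{R+j}$.

\textbf{The rotation.}
Since $\|\beta Z^{-1/2}G_>^{1/2}\|_2\le\beta$, (P1) gives $p_iq_{D+1-i}\le\beta$
for all $i$. Take $Q$ from (P2), and set $G'=Q\diag(q)^2Q^\top$ in an eigenbasis of
$Z$, extended by zero on $\cU$. Write
\[
t=\min\Bigl\{\beta,\ \min_{i\le m}p_iq_{m+1-i}\Bigr\}.
\]
Then $G'\preceq Z$ on $\cU^\perp$, and $G'[v]\ge(t/\beta)^2Z[v]$ on an
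$m$-dimensional subspace $F\subseteq\cU^\perp$. The matrices $G'$ and $G_>$ have
the same eigenvalues on $\cU^\perp$, so $G'=OG_>O^\top$ for an orthogonal $O$ fixing
$\cU$ pointwise. Let $B'=OB$. For $u\in\cU$ and $v\in\cU^\perp$,
\[
G'[u+v]=G'[v]\le Z[v]\le\Psi[u+v].
\]
Hence $B'B'^\top=G_R+G'\preceq S$, and $(A,B')$ is a twin. If $v\in F$ and
$w=Lv+v$, then
\[
(B'B'^\top)[w]\ge G_R[w]+(t/\beta)^2\bigl(S[w]-G_R[w]\bigr)\ge(t/\beta)^2S[w].
\]
Substituting $w=A^\top z$ gives $|(AB')^\top z|\ge t|z|$ on an $m$-dimensional
space. Thus $\sigma_m(AB')\ge t$, and it remains to bound the $p_i$ from below.

\textbf{Proof of (S1).}
Fix $i\le m$ and put $s=\beta^2/a_i^2$. The hypothesis gives
$s\le b_{R+1}^2<b_R^2$. Let $w$ lie in the span of the first $i$ right singular
vectors of $A$, and write $w=u+v$ with $u\in\cU$ and $v\in\cU^\perp$. Then
\[
0\le Z[v]\le S[w]-G_R[u]\le s|v|^2-(b_R^2-s)|u|^2 .
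\]
In particular, $v=0$ forces $u=0$. The vectors $v$ obtained in this way therefore
fill an $i$-dimensional space, on which $Z[v]\le s|v|^2$. The min--max principle
gives $p_i\ge\beta/\sqrt s=a_i$. Hence $t=\beta$.

\textbf{Proof of (S2).}
Let $\tau=a_{2m-1}b_{R+m}/\sqrt2$. If $\sigma_m(AB)\ge\tau$, take $O=\Id$.
Otherwise $b_R^2\Pi_\cU\preceq BB^\top$ gives
$\sigma_m(A\Pi_\cU)\le\tau/b_R\le a_{2m-1}/\sqrt2$. Weyl's inequality for
$AA^\top=A\Pi_\cU A^\top+A\Pi_{\cU^\perp}A^\top$ gives
\[
a_{2m-1}^2\le\sigma_m(A\Pi_\cU)^2+\sigma_m(A\Pi_{\cU^\perp})^2,
\]
so $\sigma_m(A\Pi_{\cU^\perp})\ge a_{2m-1}/\sqrt2$. The extension of $Z$ by zero
satisfies $Z\preceq\Psi\preceq S$, that is, $\|AZ^{1/2}\|_2\le\beta$. Hence
$|Av|\le|\beta Z^{-1/2}v|$ on $\cU^\perp$, and $p_m\ge\sigma_m(A\Pi_{\cU^\perp})$.
It follows that $p_iq_{m+1-i}\ge p_mq_m\ge\tau$ for all $i\le m$.
\end{proof}

\begin{corollary}[Simultaneous energy loss along a chain]\label{cor:chain}
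Fix $\alpha>1/2$, $\varepsilon\in(0,1)$ and $\Lambda\ge1$. Let $W_0,\dots,W_{L-1}$
have singular values $(\sigma_i)$ and interface amplifications in $[1,\Lambda]$.
Let $R$ be the smallest rank that retains a fraction $1-\varepsilon$ of the energy
of a layer. For large $d$ there is a chain $(W_k')$ with the same spectra,
rank-$R$ truncations and amplifications such that, at every interface,
\[
\frac{\|W_{k+1}^{[R]}W_k^{[R]}\|_F^2}{\|W'_{k+1}W'_k\|_F^2}
=O\bigl(d^{-1/(4\alpha)}\bigr).
\]
The constants do not depend on the depth or on the singular vectors.
\end{corollary}

\begin{proof}
The rank $R$ is bounded because $\sum_ii^{-2\alpha}$ converges. At an interface
with critical index $N$, take $m=\lfloor2\sqrt N\rfloor-R-1$. Then
$i(R+m+1-i)\le N$ for all $i$, so (S1) applies by \eqref{eq:products}. Let $O_k$ be
the resulting rotation, put $O_{L-1}=\Id$, and set $W_k'=O_kW_k$. The product
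$W_{k+1}'W_k'$ has the same singular values as $W_{k+1}O_kW_k$. Its norm is
therefore unchanged and its energy is at least $m\beta^2$. The truncated product
has energy at most $R\beta^2$.
\end{proof}

\section{The critical window for low-rank transport models}

\subsection{A rigid interface}
The converse to Theorem~\ref{thm:saturation} requires window data that restrict
the tail. In the following example the leading modes exhaust the budget so tightly
that they determine the position of the weakest modes.

\begin{proposition}[Rigidity from an exhausted budget]\label{prop:rigid}
Let $\alpha>0$, $1\le N<d$ and $1\le r\le R$. There are a power-law interface with
critical index $N$ and a matrix $M=\diag(\mu_1,\dots,\mu_r,0,\dots,0)$ such that
every twin satisfies
\[
\|A'B'-M\|_2\le\max\{\sigma_{r+1}\sigma_{R+1},\ \sigma_1\sigma_d\}.
\]
Every twin also satisfies $(A'B')_{ii}\ge\beta-\sigma_1\sigma_d$ for
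$i\le\min\{r,\sqrt N\}$.
\end{proposition}

\begin{proof}
\textbf{Construction.}
Let $\beta=C^2N^{-\alpha}$, $\Sigma=\diag(\sigma_i)$ and $\bar\imath=d+1-i$. Since
$i\bar\imath\ge d>N$, we have
$\sigma_i\sigma_{\bar\imath}\le\sigma_1\sigma_d<\beta$. Take $A=\Sigma$ and
$B=Q\Sigma$, where $Q$ rotates each plane $\mathcal L_i=\spn(e_i,e_{\bar\imath})$,
$i\le d/2$, through an angle $\theta_i$, and fixes the middle vector if $d$ is odd.
On $\mathcal L_i$ the transport is
\[
X_i=\begin{pmatrix}
\sigma_i^2\cos\theta_i&-\sigma_i\sigma_{\bar\imath}\sin\theta_i\\
\sigma_i\sigma_{\bar\imath}\sin\theta_i&\sigma_{\bar\imath}^2\cos\theta_i
\end{pmatrix}.
\]
Let $\ell$ be the number of indices $i\le r$ with $\sigma_i^2>\beta$. For
$i\le\ell$, continuity gives $\theta_i\in(0,\pi/2)$ with $\|X_i\|_2=\beta$; put
$\mu_i=(\sigma_i^2-\sigma_{\bar\imath}^2)\cos\theta_i$. For $\ell<i\le r$, put
$\theta_i=0$ and $\mu_i=\sigma_i^2$. For $i>r$, put $\theta_i=\pi/2$. All blocks
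have norm at most $\beta$, and $\|X_1\|_2=\beta$ because $\sigma_1^2\ge\beta$. The
critical index is therefore $N$. For $i\le\ell$, the matrix $X_i-\diag(\mu_i,0)$ is
a multiple of a rotation, and
\begin{equation}\label{eq:blockerror}
\|X_i-\diag(\mu_i,0)\|_2
=\sigma_{\bar\imath}\sqrt{\sigma_{\bar\imath}^2\cos^2\theta_i+\sigma_i^2\sin^2\theta_i}
\le\sigma_1\sigma_d .
\end{equation}

\textbf{Invariant planes.}
Let $(A',B')$ be a twin, and put $P'=A'^\top A'$ and $G'=B'B'^\top$. For $i\le R$,
the vectors $e_i$ and $u_i=Qe_i$ are eigenvectors of $P'$ and $G'$ respectively,
with eigenvalue $\sigma_i^2$. We claim that, for $i\le\ell$, the matrices $P'$ and
$G'$ act on $\mathcal L_i$ as $A^\top A$ and $BB^\top$ do.

Assume this for the preceding planes, and work in their orthogonal complement. This
space is invariant under $P'$ and $G'$, and both have smallest eigenvalue
$\sigma_{\bar\imath}^2$ on it. Hence
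\[
P'\succeq P_0:=\sigma_{\bar\imath}^2\Id+(\sigma_i^2-\sigma_{\bar\imath}^2)e_ie_i^\top,
\qquad
G'\succeq G_0:=\sigma_{\bar\imath}^2\Id+(\sigma_i^2-\sigma_{\bar\imath}^2)u_iu_i^\top .
\]
On $\mathcal L_i$, the matrices $P_0$ and $G_0$ agree with $A^\top A$ and
$BB^\top$. Since $\|X_i\|_2=\beta$, some nonzero $w\in\mathcal L_i$ satisfies
$P_0w=\beta^2G_0^{-1}w$. By \eqref{eq:loewner},
\[
P_0[w]\le P'[w]\le\beta^2G'^{-1}[w]\le\beta^2G_0^{-1}[w]=P_0[w].
\]
The positive semidefinite matrices $P'-P_0$ and $G_0^{-1}-G'^{-1}$ therefore
annihilate $w$. They also annihilate $e_i$ and $u_i$ respectively. If $w$ were
parallel to $e_i$ or to $u_i$, it would be a common eigenvector of $P_0$ and $G_0$
in $\mathcal L_i$, which is impossible for $0<\theta_i<\pi/2$. So both matrices
vanish on $\mathcal L_i$, and the claim follows by induction.

\textbf{The error.}
Write $A'=O_1P'^{1/2}$ and $B'=G'^{1/2}QO_2$ with $O_1,O_2$ orthogonal. Equality of
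the truncations shows that $O_1$ and $O_2$ fix $e_1,\dots,e_R$. Hence
\[
\|A'B'-M\|_2=\|P'^{1/2}G'^{1/2}Q-M\|_2 .
\]
The last matrix is block diagonal relative to the planes $\mathcal L_i$ with
$i\le\ell$, the lines $\R e_i$ with $\ell<i\le r$, and the remaining complement.
The plane blocks obey \eqref{eq:blockerror}, and the line blocks vanish. On the
complement $M=0$, and
\[
P'\preceq\sigma_{r+1}^2\Pi_1+\sigma_{R+1}^2(\Id-\Pi_1),\qquad
G'\preceq\sigma_{r+1}^2\Pi_2+\sigma_{R+1}^2(\Id-\Pi_2),
\]
where $\Pi_1$ and $\Pi_2$ project onto the spans of the $e_i$ and of the
$u_i=e_{\bar\imath}$, for $r<i\le R$. These spans are orthogonal. The norm
$\|P'^{1/2}G'^{1/2}\|_2$ is monotone in each of $P'$ and $G'$, so this block has
norm at most $\sigma_{r+1}\sigma_{R+1}$.

Finally, $(A'B')_{ii}=\sigma_i^2\cos\theta_i\ge\mu_i$ for $i\le r$. If $i\le\ell$,
then $\mu_i\ge\beta-\sigma_1\sigma_d$ by \eqref{eq:blockerror}. If
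$\ell<i\le\min\{r,\sqrt N\}$, then $\mu_i=\sigma_i^2=\beta$.
\end{proof}

\subsection{The threshold theorem}

\begin{definition}[Certifiable model error]
The best relative error that the window data guarantee for a rank-$r$ model is
\[
\rho_{r,R}(A,B)=\inf_{\rank M\le r}\ \sup_{\text{twins }(A',B')}
\frac{\|A'B'-M\|_2}{\beta}.
\]
The choice $M=0$ shows that $\rho_{r,R}\le1$.
\end{definition}

\begin{theorem}[Exact rank--window threshold]\label{thm:threshold}
Let $\alpha>0$, $1\le N<d$ and $1\le r\le R\le(d-2)/3$. Put
$\kappa=(r+1)(R+1)/N$, and consider power-law interfaces with critical index $N$.
\begin{enumerate}[label=(T\arabic*)]
\item If $\kappa\le1$, every interface has $\rho_{r,R}=1$. More precisely, one exact
one-sided twin satisfies $\|AB'-M\|_2\ge\beta$ for all $M$ of rank at most $r$.
\item If $\kappa>1$, every interface has
$\rho_{r,R}\ge2^{-2\alpha-1/2}\kappa^{-\alpha}$.
\item If $\kappa>1$, some interface has
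$\rho_{r,R}\le\max\{\kappa^{-\alpha},(N/d)^\alpha\}<1$.
\end{enumerate}
In particular, the optimal error has order $\kappa^{-\alpha}$ throughout the range
$N<(r+1)(R+1)\le d$.
\end{theorem}

\begin{proof}
Set $m=r+1$, so that $2m\le d-R$. Every $M$ of rank at most $r$ satisfies
$\|AB'-M\|_2\ge\sigma_m(AB')$.
\begin{enumerate}[label=(T\arabic*)]
\item For $i\le m\le R+1$,
\[
m(R+1)-i(R+m+1-i)=(m-i)(R+1-i)\ge0 .
\]
Thus $i(R+m+1-i)\le N$. By \eqref{eq:products}, (S1) applies and gives
$\sigma_m(AB')=\beta$.
\item We have $(2m-1)(R+m)\le4(r+1)(R+1)$. Hence
$\sigma_{2m-1}\sigma_{R+m}\ge\beta(4\kappa)^{-\alpha}$, and (S2) gives the bound.
\item Combine Proposition~\ref{prop:rigid} with \eqref{eq:products}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Consequence for the bridge theorem]
Theorem~7.2 of \cite{gsa2} bounds the distance from the full transport to
$M_{\mathrm{core}}+M_{\mathrm{overlap}}$. The rank of this model is at most the
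number $s$ of active columns. Replacing $W_k$ by $OW_k$ as in (T1) preserves all
hypotheses of that theorem, including the budget at the preceding interface. It
also preserves every transport variant in \cite[Definition~4.3]{gsa2} at interface
$k$, because these involve only $W_{k+1}$ and $W_k^{[R]}$. So if $s\le R$ and
$(s+1)(R+1)\le N$, those hypotheses imply no error bound below $\beta$. This remains
true if the Frobenius norm is weakened to the operator norm and all of $W_{k+1}$ is
revealed.
\end{remark}

\subsection{Stable rank and random orientations}

\begin{corollary}[Stable-rank lower bound]\label{cor:stable}
Let $(A,B)$ be a power-law interface with $N<d$ and $3R+2\le d$. Suppose that
$\|A'B'-T_R\|_2\le\delta\beta$ for every exact twin, where $\delta<1$. Then
\[
R+1>\frac{N}{1+(1-\delta)^{-2}\,\|T\|_F^2/\|T\|_2^2}.
\]
\end{corollary}

\begin{proof}
Let $m=\min\{R+1,\lfloor N/(R+1)\rfloor\}$. If $m\le1$, then $N<2(R+1)$ and the
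claim holds. Otherwise the proof of (T1) gives an exact twin with
$\sigma_m(AB')=\beta$. Therefore $\sigma_m(T_R)\ge(1-\delta)\beta>0$. This forces
$m\le R$, so $N/(R+1)<m+1$. It also gives
$m(1-\delta)^2\beta^2\le\|T_R\|_F^2\le\|T\|_F^2$.
\end{proof}

\begin{corollary}[Accurate but uncertifiable windows]\label{cor:haar}
Fix $\alpha>1/2$ and $\delta,\gamma\in(0,1)$. Let $A$ and $B$ have singular values
$(\sigma_i)$ and independent Haar singular frames. There are constants $c>0$ and
$R_0$ such that, for large $d$, the following hold with probability at least
$1-\gamma$.
\begin{enumerate}[label=(H\arabic*)]
\item The amplification satisfies $c\le\lambda\le1/c$.
\item For all $R\ge R_0$, one has $\|T-T_R\|_F\le\delta\beta$.
\item For all $R\le c\,d^{1/(2\alpha)}$, some exact twin has
$\|A'B'-T_R\|_2>\delta\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
In singular coordinates, $T=\Sigma Q\Sigma$ with $\Sigma=\diag(\sigma_i)$ and $Q$
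Haar distributed, and $T_R$ is its leading $R\times R$ block. As in \cite{kar}, the
identity $\mathbb EQ_{ij}^2=1/d$ gives
\[
\mathbb E\|T\|_F^2=d,\qquad
\mathbb E\|T-T_R\|_F^2\le2\sum_{i>R}\sigma_i^2\le2d\sum_{i>R}i^{-2\alpha}.
\]
Also $\beta\ge C^2|Q_{11}|$, where $C^2\asymp d$ and $\sqrt d\,Q_{11}$ converges in
law to a standard Gaussian. Together with Markov's inequality, this gives
$c_1\sqrt d\le\beta\le\|T\|_F\le c_2\sqrt d$ with probability at least
$1-\gamma/2$, for suitable constants. On this event (H1) holds and
$N\asymp d^{1/(2\alpha)}$, so Corollary~\ref{cor:stable} gives (H3). For a large
constant $R_0$, Markov's inequality gives $\|T-T_{R_0}\|_F\le\delta c_1\sqrt d$ with
probability at least $1-\gamma/2$. This error is nonincreasing in $R$, which
proves (H2).
\end{proof}

\section{Hidden channel incidence}

A large truncation error need not change the active supports. To change them, we
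must control where the hidden singular vectors lie in channel coordinates. This
section does so by moving the tails of both layers of a single interface.

\subsection{Splitting and planting}

\begin{definition}[Spectral floor]
Set $\varphi=\max\{a_1b_{d-R},\ a_{d-R}b_1,\ \max_ia_ib_{d+1-i}\}$.
\end{definition}

For a power-law interface, $\varphi=\beta(N/(d-R))^\alpha$. If $\alpha>1/2$ and
$\lambda\ge1$, then $\varphi/\beta=O(d^{1/2-\alpha})$.

\begin{lemma}[Completion by the weakest modes]\label{lem:split}
Let $\cW\supseteq\cU+\cV$ have dimension $2R$. There are positive definite
operators $P_0=P_R\oplus X$ and $G_0=G_R\oplus Y$ on $\cW$ with
$\|P_0^{1/2}G_0^{1/2}\|_2\le\beta$. Here $X$ acts on $\cW\ominus\cV$ with
eigenvalues $a_{d-R+1}^2,\dots,a_d^2$, and $Y$ acts on $\cW\ominus\cU$ with
eigenvalues $b_{d-R+1}^2,\dots,b_d^2$.
\end{lemma}

\begin{proof}
Compress the inequality $A^\top A\preceq\beta^2(BB^\top)^{-1}$ to $\cW$. The spaces
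$\cV$ and $\cU$ are invariant under the left and right sides respectively, so the
result has the form
\[
P_R\oplus X_1\preceq\beta^2\bigl((G_R|_\cU)^{-1}\oplus Y_1\bigr).
\]
By Cauchy interlacing, the $j$th smallest eigenvalue of $X_1$ is at least
$a_{d+1-j}^2$, and the $j$th largest eigenvalue of $Y_1$ is at most
$b_{d+1-j}^{-2}$. Keep the eigenvectors, lower the eigenvalues of $X_1$ to these
bounds, and raise those of $Y_1$ to these bounds. Call the results $X$ and $Y^{-1}$.
The inequality is preserved, and \eqref{eq:loewner} gives the norm bound.
\end{proof}

\begin{theorem}[Planting of prescribed singular directions]\label{thm:planting}
Let $(A,B)$ be any interface, let $2R+2m\le d$, and put
$t_i=\min\{\beta,a_{R+i}b_{R+m+1-i}\}$. Let $x_1,\dots,x_m$ be any orthonormal
vectors orthogonal to $\ran\AR$. Let $y_1,\dots,y_m$ be any orthonormal vectors
orthogonal to $\ran(\BR)^\top$. Then some twin satisfies
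\[
A'B'=T_R+\sum_{i=1}^mt_ix_iy_i^\top+E,\qquad
E^\top x_i=0,\quad Ey_i=0,\quad\|E\|_2\le\sqrt2\,\varphi .
\]
The twin is exact if some $t_i$ equals $\beta$.
\end{theorem}

\begin{proof}
Take $\cW,P_0,G_0$ from Lemma~\ref{lem:split}. The unused singular values are
$p_i=a_{R+i}$ and $q_i=b_{R+i}$ for $i\le D=d-2R$. In each product
$p_iq_{D+1-i}$ the original indices sum to $d+1$. Applying (P1) to $(A,B)$ shows
that these products are at most $\min\{\beta,\varphi\}$. Take $Q$ from (P2), and
define on $\cW\oplus\cW^\perp$
\[
\widehat A=P_0^{1/2}\oplus\diag(p),\qquad \widehat B=G_0^{1/2}\oplus Q\diag(q).
\]
This pair has the required singular values and product norm at most $\beta$. Its
truncations are $P_R^{1/2}$ and $G_R^{1/2}$.

On $\cW^\perp$, the product is $\sum_it_i\hat x_i\hat y_i^\top$ plus further terms
of its SVD, of total norm at most $\varphi$. On $\cW$,
\[
P_0^{1/2}G_0^{1/2}-P_R^{1/2}G_R^{1/2}=P_R^{1/2}Y^{1/2}+X^{1/2}G_0^{1/2},
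\]
where $X$ and $Y$ are extended by zero. The two terms have orthogonal ranges and
norms at most $\varphi$, so their sum has norm at most $\sqrt2\,\varphi$.

The polar factor of $\AR$ maps $\cV$ isometrically onto $\ran\AR$. Since
$\hat x_i\perp\cV$ and $x_i\perp\ran\AR$, it extends to an orthogonal matrix $O_1$
with $O_1P_R^{1/2}=\AR$ and $O_1\hat x_i=x_i$. In the same way, some orthogonal
$O_2$ satisfies $O_2G_R^{1/2}=(\BR)^\top$ and $O_2\hat y_i=y_i$. The pair
$A'=O_1\widehat A$, $B'=\widehat BO_2^\top$ has all the stated properties.
\end{proof}

\subsection{Optimal contrast and replacement of supports}
In this subsection $\Pi$ denotes the projector onto $\ran(\BR)^\top$. The numbers
$|\Pi e_c|^2$ sum to $R$.

\begin{theorem}[Optimal certifiable contrast]\label{thm:contrast}
Fix $\alpha>1/2$ and $\lambda\ge1$. Consider power-law interfaces with $d\to\infty$
and $(R+1)^2/N\to\kappa_0\in[0,\infty)$. Put $\chi_0=1$ if $\kappa_0\le1$, and
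$\chi_0=\kappa_0^{-\alpha}$ otherwise.
\begin{enumerate}[label=(C\arabic*)]
\item For every interface, every row group with $|\cR|>R$, and every column set with
$1\le|\cC|\le d/2$, some twin has $\chi(A'B';\cR,\cC)\ge\chi_0-o(1)$. The twin is
exact when $(R+1)^2\le N$.
\item Some interface has $K=\min\{R,\lfloor\sqrt N\rfloor\}$ disjoint row groups
$\cR_i$ of size $R+1$ such that every twin satisfies
$\chi(A'B';\cR_i,\{i\})\le\chi_0+o(1)$ for all $i\le K$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (C1).}
Since $|\cR|>R$, some unit vector $x$ supported in $\cR$ is orthogonal to $\ran\AR$.
Some column $c\notin\cC$ has $|\Pi e_c|^2\le2R/d$. Let $y$ be the normalization of
$(\Id-\Pi)e_c$, and apply Theorem~\ref{thm:planting} with $m=1$. Then
$x^\top A'B'=t_1y^\top$, so
\[
|(A'B')[\cR,c]|\ge x^\top A'B'e_c\ge\min\{\beta,\sigma_{R+1}^2\}\sqrt{1-2R/d}.
\]
Every column in $\cC$ has norm at most $\beta$. Now use \eqref{eq:products} and
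$R=o(d)$.

\textbf{Proof of (C2).}
Use Proposition~\ref{prop:rigid} with $r=R$. Let $\cR_i$ consist of row $i$ and $R$
rows with indices above $R$. These groups can be chosen disjoint because
$R^2=O(N)=o(d)$. In every twin, column $i$ has norm at least
$\beta-\sigma_1\sigma_d=(1-o(1))\beta$ on $\cR_i$. For $c\ne i$ we have
$M[\cR_i,c]=0$. So column $c$ has norm at most
$\min\{\beta,\max\{\sigma_{R+1}^2,\sigma_1\sigma_d\}\}=(\chi_0+o(1))\beta$ on
$\cR_i$.
\end{proof}

The size condition in (C1) is mild. If at most $R$ groups cover all output channels
and $R^2<d$, one of them satisfies it. Below the threshold, one can usually replace
all supports at once.

\begin{theorem}[Replacement of the incidence graph]\label{thm:replace}
Fix $\alpha>1/2$, $\lambda\ge1$ and $\gamma>0$, and let $d$ be large. Consider a
power-law interface with disjoint row groups $\cR_1,\dots,\cR_K$ and support sizes
$s_i\ge1$ such that
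\[
|\cR_i|\ge R+s_i,\qquad s:=\sum_is_i\le2(\sqrt N-R)-1,\qquad
\max_{i,c}|T_R[\cR_i,c]|\le(1-\gamma)\beta .
\]
Then the full transport of some exact twin has active supports, of the same sizes,
that are disjoint from one another and from all active supports of $T_R$.
\end{theorem}

\begin{proof}
Among the columns outside the active supports of $T_R$, choose the $s$ columns with
the smallest values of $|\Pi e_c|$. Split them into sets $\mathcal D_i$ of sizes
$s_i$, and let $J$ be the $d\times s$ matrix of their coordinate vectors. Then
\[
\omega^2:=\|\Pi J\|_2^2\le\frac{sR}{d-s}\le\frac{2N}{d-s}=o(1).
\]
Let $Y$ be the polar factor of $(\Id-\Pi)J$. The singular values of $(\Id-\Pi)J$ lie
in $[\sqrt{1-\omega^2},1]$. Hence $Y$ has orthonormal columns, $\Pi Y=0$, and
$\|Y-J\|_2\le2\omega$. Since $|\cR_i|\ge R+s_i$, we can choose orthonormal vectors
$x_c$, $c\in\mathcal D_i$, supported in $\cR_i$ and orthogonal to $\ran\AR$. Let $X$
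have these $s$ vectors as columns.

For $j\le s$ we have $(R+j)(R+s+1-j)\le(R+(s+1)/2)^2\le N$. So
Theorem~\ref{thm:planting} applies to the columns of $X$ and $Y$ with all
$t_j=\beta$. It gives an exact twin with
\[
\|A'B'-T_R-\beta XJ^\top\|_2\le\sqrt2\,\varphi+2\omega\beta=o(\beta).
\]
If $c\in\mathcal D_i$, then
$|(A'B')[\cR_i,c]|\ge x_c^\top A'B'e_c\ge\beta-o(\beta)$. If
$c\notin\mathcal D_i$, then $(XJ^\top)[\cR_i,c]=0$, so
$|(A'B')[\cR_i,c]|\le(1-\gamma)\beta+o(\beta)$. For large $d$, the active support
of group $i$ is therefore $\mathcal D_i$.
\end{proof}

\begin{remark}[Deep-learning interpretation]
A window may hold $99\%$ of the energy of each layer and display a clean block
pattern. At large width, the same measurements are still consistent with an
interface whose incidence graph shares no edge with the displayed one. The budget
keeps the dominant modes of adjacent layers nearly orthogonal. Weak modes that
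happen to be aligned can then transmit as much as the dominant ones.
\end{remark}

\section{An instance-optimal window certificate}

It remains to give a bound that uses the window data fully on each interface. The
constraint below that involves $\beta$ is the usual defect condition from
norm-constrained completion \cite{parrott,dkw}. We intersect it with the constraint
imposed by the tail spectrum.

\begin{definition}[Budget-aware truncation error]\label{def:ewin}
Set $\eta_0=\min\{\beta,a_{R+1}b_{R+1}\}$ and
\[
\eta_1=\max\bigl\{|\AR y|:\ y\perp\cU,\ |y|\le b_{R+1},\
T_RT_R^\top+(\AR y)(\AR y)^\top\preceq\beta^2\Id\bigr\}.
\]
Let $\eta_2$ be the same quantity for the transposed interface $(B^\top,A^\top)$.
Define
\[
\Ewin=\eta_0+\max\{\eta_1,\eta_2\}.
\]
\end{definition}

\begin{theorem}[Validity and instance optimality]\label{thm:certificate}
For every interface the following hold.
\begin{enumerate}[label=(I\arabic*)]
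\item Every twin satisfies $\|A'B'-T_R\|_2\le\Ewin$.
\item One has $\Ewin\le a_1b_{R+1}+a_{R+1}b_1\le\Etr$. For a power-law interface,
$\Ewin\le2\beta(N/(R+1))^\alpha$.
\item Some pair $(A',B')$ with the same singular values and truncations satisfies
\[
\|A'B'\|_2\le\sqrt{\beta^2+2\varphi^2},\qquad \|A'B'-T_R\|_2\ge\tfrac12\Ewin .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (I1).}
Put $A'_>=A'-\AR$ and $B'_>=B'-\BR$. Then
\[
A'B'-T_R=\AR B'_>+A'_>\BR+A'_>B'_> .
\]
The last term is a two-sided projection of $A'B'$, so its norm is at most $\eta_0$.
For a unit vector $z$, the vector $y=B'_>z$ is orthogonal to $\cU$, has norm at most
$b_{R+1}$, and satisfies $G_R+yy^\top\preceq B'B'^\top$. Since
$\|\AR B'\|_2\le\beta$, it is admissible in Definition~\ref{def:ewin}. Thus the first
term has norm at most $\eta_1$. By transposition, the second has norm at most
$\eta_2$. These two terms have orthogonal ranges and orthogonal row spaces, so their
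sum has norm at most $\max\{\eta_1,\eta_2\}$.

\textbf{Proof of (I2).}
We have $\eta_1\le a_1b_{R+1}$ and $\eta_2\le a_{R+1}b_1$, and $\eta_0$ is at most
each of these products. The remaining claims follow from
$\sigma_{R+1}(W)^2\le E_{>R}(W)$ and \eqref{eq:products}.

\textbf{Proof of (I3).}
It suffices to realize each of $\eta_0,\eta_1,\eta_2$ as a lower bound for the
error. Theorem~\ref{thm:planting} with $m=1$ realizes $\eta_0$. By transposition, it
remains to treat $\eta_1$.

Let $\cW\supseteq\cU+\cV$ have dimension $2R$, and let $y$ attain $\eta_1$.
Projecting $y$ onto $\cW$ preserves $\AR y$ and admissibility, so assume $y\in\cW$.
Choose a unit vector $z\perp\cW$, and put
\[
\cW'=\cW\oplus\R z,\qquad g=y+\sqrt{b_{R+1}^2-|y|^2}\,z .
\]
Then $g\perp\cU$, $|g|=b_{R+1}$ and $\AR g=\AR y$. On $\cW'$, let
$P'=P_R\oplus X$ and $G'=G_R\oplus gg^\top\oplus Y$. Here $X$ has eigenvalues
$a_{d-R}^2,\dots,a_d^2$, and $Y$ has eigenvalues $b_{d-R+1}^2,\dots,b_d^2$. On the
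complement of $\cW'$, let $P'$ and $G'$ be diagonal in a common basis, with entries
$a_i^2$ and $b_{d+1-i}^2$ for $R<i<d-R$. Every singular value is used once.

On the complement, $P'^{1/2}G'^{1/2}$ has norm at most $\beta$ by (P1). On $\cW'$,
admissibility of $y$ gives
\[
\|P'^{1/2}G'^{1/2}\|_2^2
\le\|\AR(G_R+gg^\top)(\AR)^\top\|_2+a_1^2\|Y\|_2+b_1^2\|X\|_2
\le\beta^2+2\varphi^2 .
\]
Take $A'=O_1P'^{1/2}$ and $B'=G'^{1/2}O_2^\top$, where $O_1$ and $O_2$ extend the
polar factors as in the proof of Theorem~\ref{thm:planting}. This pair has the
required truncations. Projecting the error onto $\ran\AR$ gives
$\|A'B'-T_R\|_2\ge\|\AR B'_>\|_2\ge|\AR g|=\eta_1$.
\end{proof}

For power-law interfaces with $\alpha>1/2$ and $\lambda\ge1$, the norm in (I3) is
at most $\beta(1+O(d^{1-2\alpha}))$. A bound that tolerates this vanishing increase
in the budget cannot improve on $\Ewin$ by more than a factor of two on any
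interface.

\begin{corollary}[Incidence certificate]\label{cor:incidence}
Suppose that, in every row group of $T_R$, each active column norm exceeds each
inactive column norm by more than $2\Ewin$. Then the full transport of every twin
has the same active supports as $T_R$, and hence the same incidence graph, hubs and
masks. The hypothesis holds whenever \eqref{eq:gsa2} holds for the gaps of these
groups.
\end{corollary}

\begin{proof}
By (I1), each column norm changes by at most $\Ewin$. For the last claim, the
difference between the weakest active and the strongest inactive norm is at least
$\Gamma/(2\|T_R\|_F)$. By \eqref{eq:gsa2} and (I2), this exceeds $2\Etr\ge2\Ewin$.
\end{proof}

\begin{remark}[Computation and attainment]
On the $R$-dimensional space $\ran\AR$, let
\[
H_1=\beta^2\Id-T_RT_R^\top,\qquad H_2=b_{R+1}^2\AR\Pi_{\cU^\perp}(\AR)^\top .
\]
Then $\eta_1$ is the largest $|\xi|$ with $\xi\xi^\top\preceq H_1$ and
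$\xi\xi^\top\preceq H_2$. The parallel sum $H=H_1(H_1+H_2)^+H_2$ lies below both
arguments, is monotone in each, and equals $H_1/2$ when they coincide \cite{ad}.
Hence $\|H\|_2\le\eta_1^2\le2\|H\|_2$, so $R\times R$ matrices determine $\Ewin$ in
closed form within a factor $\sqrt2$.

For the interface of Proposition~\ref{prop:rigid} with $r=R$, both $H_1$ and $H_2$
are diagonal. One has $(H_1)_{ii}\le2\beta\sigma_1\sigma_d$ for $i\le\ell$ and
$(H_2)_{ii}=0$ for $i>\ell$, and the same holds after transposition. Therefore
$\Ewin=\min\{\beta,\sigma_{R+1}^2\}+o(\beta)$ when $\alpha>1/2$ and $\lambda\ge1$.
Together with (I2), this shows that $\Ewin$ attains both optimal window orders in
Table~\ref{tab:map}.
\end{remark}

\section{Conclusion}
For power-law layers, window data can certify a rank-$r$ description of an
interface exactly when $(r+1)(R+1)>N$. Below this threshold the obstruction occurs
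for every orientation of the layers, with the product norm preserved exactly. The
small interface budget that stabilizes the spectrum is also what makes $N$ large.
For $\alpha>1/2$, the window required by the GSA certificate can be reduced to order
$d^{1/(2\alpha)}$ in general and to order $d^{1/(4\alpha)}$ in the best case. Neither
order can be lowered, and effective-rank windows reach neither.

These limits concern certificates that read window data. They do not apply to a
procedure that forms the full product or probes it with random vectors. Two points
remain open: the sharp constant above the threshold in
Theorem~\ref{thm:threshold}, and whether the small increase of the budget in (I3)
can be removed.

\end{document}
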